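# A cue can be too large: sharp retrieval thresholds in a diluted binary attractor network at low activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the storage capacity of a Hebbian ring network depends on the length of the cue. The neurons take the values ±1, the patterns are sparse, and the couplings are symmetric, of finite range and strongly diluted. A global threshold holds the activity at the level of one bump. The ring is $\Lambda$ interaction ranges long, and $\Lambda\to\infty$ after the thermodynamic limit. We find the critical load, with its exact constant, on three scales. It is of order $\Lambda^{-2}\ln\Lambda$ for a fixed fraction of a pattern, $1/(\ell^2\ln\Lambda)$ for a piece of length $\ell=\Lambda^u$ with $0<u<1$, and $1/\ln\Lambda$ for a piece as long as the bump. Above the critical load the cue is erased permanently. Below it, long cues survive any fixed number of steps, and a bump that is not too narrow survives forever. Hence, over loads spanning a factor of order $\Lambda^2/\ln^2\Lambda$, the network keeps a fragment of a pattern but erases the whole pattern.

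## I. Introduction

Recurrent networks with distance-dependent connections can retrieve a memory in the form of a localized bump of activity. Such states have been described for binary neurons [1,2] and for graded units [3–5].

Roudi and Treves [3,4] calculated the storage capacity of these networks by a self-consistent signal-to-noise analysis, and found that localization lowers it by a moderate factor. Their capacity marks the disappearance of a stationary solution, so it does not refer to the initial condition. They later showed that an incomplete cue can evoke both a pattern and a position [5].

For networks that store spatial maps, Monasson and Rosay [6] compared the bump at positive temperature to a liquid surrounded by its vapor. Rigorous results on the dynamics at fixed activity were obtained by Reid and Vempala [7], who proved localization on geometric random graphs without stored patterns.

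Our starting point is a numerical observation of Koroutchev and Korutcheva [1]. In a binary network constrained to be less active than its patterns, retrieval survives to a higher load when it starts from a bump than when it starts from the complete pattern. The loads reported are 0.35 against 0.29 in one example, and 0.25 against 0.2 in another. This suggests a question that does not seem to have been studied: *how does the capacity depend on the size of the cue, and how much can be gained by showing the network less?* We answer it at low activity and strong dilution, where the gain turns out to be unbounded.

We place $N=n\Lambda$ neurons $S_i=\pm1$ at the points $x_i=i/n$ of a ring of integer length $\Lambda$. Let $J$ be an even Lipschitz probability density, strictly decreasing on $[0,1]$ and zero outside $[-1,1]$. The connections $c_{ij}=c_{ji}\in\{0,1\}$ are independent, with $c_{ii}=0$ and
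$$\mathbb E c_{ij}=\frac Cn J(x_i-x_j),\qquad \ln n\ll C\ll n .$$
The network stores $p=\lfloor\alpha C\rfloor$ patterns. Their bits $\eta_i^\mu\in\{0,1\}$ are independent and equal to 1 with probability $q\in(0,1/2)$. The sparsity parameter of [1] corresponds to $|a|=1-2q$. Put
$$\xi_i^\mu=\frac{\eta_i^\mu-q}{\sqrt{q(1-q)}},\qquad \xi_i=(\xi_i^1,\dots,\xi_i^p),\qquad \xi_+=\sqrt{\frac{1-q}{q}} .$$
The local field is
$$h_i=\frac1{2C}\sum_j c_{ij}\,(\xi_i\cdot\xi_j)\,S_j. \tag{1}$$

We impose the activity constraint exactly. At each parallel update, the $k=\lfloor qLn\rfloor$ neurons with the largest fields become $+1$, with ties broken arbitrarily, and the others become $-1$. Here $L>0$ is fixed, so the active fraction is $f=qL/\Lambda$.

A state is identified with its set $V$ of active neurons. Let $P=\{i:\eta_i^1=1\}$, and let $P_I$ be the part of $P$ in an arc $I$. The *cue of length $\ell$* is the initial state $V_0=P_I$ with $|I|=\ell$. Retrieval is measured by $Q_t=|V_t\cap P|/k$, whose chance level is $q$.

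The *blank state* $B$ is the successor of the silent state $S\equiv-1$. It does not depend on the cue.

Let $\alpha>0$ and $\ell$ depend on $\Lambda$. An event holds *eventually* if, for every sufficiently large $\Lambda$, its probability tends to 1 as $n\to\infty$. The cue is *erased* if, for every $\varepsilon>0$, eventually
$$|V_t\triangle B|\le\varepsilon k\quad\text{for all } t\ge2\ln\Lambda .$$
Finally, define
$$m(y)=\mathbb E e^{y\xi^1},\qquad g(\gamma)=\sup_{y>0}\frac{m'(y)}{y\,[\gamma m(y)+1-\gamma]},\qquad \theta_*=(1-q)\int_0^LJ. \tag{2}$$

**Theorem.** *Consider the following cues and critical loads, with $\gamma$ and $u$ fixed.*

| Case | Cue length $\ell$ | Critical load $\alpha_c$ |
|---|---|---|
| (a) | $\gamma\Lambda$, $\ 0<\gamma\le1$ | $8\,g(\gamma)^2f^2\ln\Lambda$ |
| (b) | $\Lambda^u$, $\ 0<u<1$ | $\dfrac{2(1-q)^2L^2}{(1-\sqrt u)^2\,\ell^2\ln\Lambda}$ |
| (c) | $L$ | $\dfrac{2\theta_*^2}{\ln\Lambda}$ |

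1. *In all three cases, the cue is erased if $\liminf\alpha/\alpha_c>1$.*
2. *In cases (a) and (b), suppose that $\alpha/\alpha_c$ tends to a limit in $(0,1)$. Then there is $Q_*>q$ such that, for every fixed $t\ge1$, eventually $Q_t\ge Q_*$. In case (b), any $Q_*<1$ will do.*
3. *In case (c), suppose that $\limsup\alpha/\alpha_c<1$ and that $J(L)<(1-2q)J(0)$, which is automatic for $L\ge1$. Then, for every $\varepsilon>0$, eventually each of the states $V_t$, $t\ge0$, satisfies $|V_t\triangle P_{I_t}|\le\varepsilon k$ for some arc $I_t$ of length $L$.*

Section II develops estimates that hold for all states at once. Section III applies them to the three cues and proves the theorem. The mechanism and the limits of the result are discussed in Section IV.

## II. Analytical analysis

The state at time $t$ depends on the disorder. Like Newman [8] and Komlós and Paturi [9], we deal with this by making the estimates uniform over states.

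The letter $A$ denotes constants that depend only on $q,J,L$. We write $o_n(1)$ for errors that vanish as $n\to\infty$ at fixed $\Lambda$ and $\alpha$, and $o(1)$ for errors that vanish as $\Lambda\to\infty$. We often use that $\xi\cdot e$ is subgaussian, uniformly in $p$ and in the unit vector $e$.

Divide the ring into unit *cells*. The density of a set in a cell is its number of neurons there divided by $n$, and $\|V\|$ is the largest density of $V$. The density *near* a cell is the largest one in that cell and its two neighbors. Put
$$H(\rho)=\rho\,(1-\ln\rho),\qquad \tau=\tfrac12\sqrt\alpha .$$

The order parameter is the vector of local overlaps,
$$w_V(x)=\frac1n\sum_{j\in V}J(x-x_j)\,\xi_j\in\mathbb R^p .$$
We write $w^\perp$ for its part orthogonal to the first basis vector $e_1$. With $D_{ij}=(c_{ij}-\mathbb Ec_{ij})\,\xi_i\cdot\xi_j/C$, the field (1) becomes
$$h_i=\xi_i\cdot w_V(x_i)+b_i+r_i,\qquad b_i=-\frac12\sum_jD_{ij},\qquad r_i=\sum_{j\in V}D_{ij}+d_i, \tag{3}$$
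where
$$d_i=-\frac{J(0)}n|\xi_i|^2\,1_{i\in V}-\frac1{2n}\sum_{j\ne i}J(x_i-x_j)\,\xi_i\cdot\xi_j .$$
We call the three terms of (3) the signal, the static field and the remainder. The first term of $d_i$ is $O(p/n)$, and the second has mean square $O(p/n)$. Thus $n^{-1}\sum_i|d_i|=o_n(1)$ in probability, uniformly in $V$.

**Lemma 1.** *Fix $\Lambda$ and $\alpha$. With probability tending to 1, the following holds for all $\rho\in[\Lambda^{-3},1]$. If $U$ is a set of at most $\rho n$ neurons in one cell, $e$ is a unit vector, and $V$ has density at most $\rho$ near that cell, then*
$$\frac1n\sum_{i\in U}(\xi_i\cdot e)^2\le AH(\rho), \tag{4}$$
$$\frac1n\sum_{i\in U}|r_i|\le A\tau\rho^{4/3}. \tag{5}$$

*Proof.* It suffices to treat dyadic $\rho$. A cell contains at most $e^{nH(\rho)}$ sets $U$. Since $\mathbb E e^{(\xi\cdot e)^2/A}\le2$, the sum in (4), before division by $n$, exceeds $At$ with probability at most $2^{\rho n}e^{-t}$. A $1/4$-net of the sphere has at most $9^p$ points and determines the norm of a quadratic form within a factor 2. As $p/n\to0$, a union bound gives (4).

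With probability tending to 1 we also have $\max_{i\ne j}|\xi_i\cdot\xi_j|\le A\sqrt{p\ln N}$, so $\max|D_{ij}|=o_n(1)$. Condition on the patterns, and fix $U$, signs $\sigma_i$, and the part of $V$ in the three relevant cells. The sum $\sum_{i\in U,j\in V}\sigma_iD_{ij}$ consists of independent centered terms, one for each unordered pair. By (4) and $|\xi_i|^2\le Ap$, its variance is at most
$$\frac A{Cn}\sum_{i\in U}\sum_{j\in V}(\xi_i\cdot\xi_j)^2\le A\alpha\rho H(\rho)\,n .$$
By Bernstein's inequality, it exceeds $Kn\sqrt{\alpha\rho}\,H(\rho)$ with probability at most $e^{-K^2nH(\rho)/A}$ for large $n$. There are at most $e^{5nH(\rho)}$ choices of $U,\sigma,V$. Taking $K$ large and using $\sqrt\rho\,H(\rho)\le A\rho^{4/3}$ gives (5). ∎

By (4) and the Cauchy–Schwarz inequality, a set $U$ of density at most $\rho$ near the cell of $x$ satisfies
$$|w_U(x)|\le A\sqrt{\rho H(\rho)}\le AH(\rho). \tag{6}$$
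The Lipschitz constant of $w_U$ on that cell obeys the same bound. Moreover, uniformly in $x$ and $I$,
$$w_{P_I}=w_I+o_n(1),\qquad w_I:=\sqrt{q(1-q)}\,(J*1_I)\,e_1. \tag{7}$$
Indeed, the total variance at fixed $x$ and $I$ is $O(p/n)$, and (4) gives equicontinuity. The signal produced by $w_I$ is $(1-q)J*1_I$ on $P$ and $-qJ*1_I$ outside $P$.

Next we show that the static field acts as independent Gaussian noise. Let $Z$ be a standard Gaussian variable independent of $\xi$. Let $\nu$ be the product of length on the ring and the law of $(\xi,Z)$, and define
$$\Gamma(w,\theta)=\{(x,\xi,Z):\ \xi\cdot w(x)+\tau Z>\theta\}.$$
The same symbol denotes the set of neurons for which $(x_i,\xi_i,b_i/\tau)$ lies in this region.

**Lemma 2.** *Fix $\Lambda$ and $\alpha$. Let $\Gamma$ range over intersections of two sets $\Gamma(w,\theta)$, where the functions $w$ are bounded and Lipschitz with a given constant. Let $\varphi$ be the indicator of an arc or a translate of $J$. Let $\psi$ be $1$ or $(\xi\cdot e)_+$ with $|e|=1$. Then, in probability and uniformly in these choices,*
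$$\frac1n\sum_{i\in\Gamma}\varphi(x_i)\psi(\xi_i)=\int_\Gamma\varphi\psi\,d\nu+o_n(1).$$
*For a given cue $V_0$, the same holds with $b_i$ replaced by $b_i^0=b_i+\sum_{j\in V_0}D_{ij}$.*

*Proof.* Given the patterns, both $b_i$ and $b_i^0$ have the form $\frac12\sum_j\pm D_{ij}$ with fixed signs. The terms are independent, centered and uniformly $o_n(1)$. The variance is
$$\frac{1+o_n(1)}{4Cn}\sum_{j\ne i}J(x_i-x_j)(\xi_i\cdot\xi_j)^2 .$$
By Chebyshev's inequality this is $\tau^2+o_n(1)$ for all but a vanishing fraction of the neurons. For those neurons, Lindeberg's theorem shows that the conditional law approaches that of $\tau Z$.

Fix an arc $I$ and a bounded Lipschitz function $F$. For $y_1,y_2,y_3$ in a fixed ball of $\mathbb R^p$, consider
$$\frac1n\sum_{x_i\in I}F(\xi_i\cdot y_1,\ \xi_i\cdot y_2,\ \xi_i\cdot y_3,\ b_i).$$
Each $c_{ij}$ affects at most two terms. Finner's inequality [10] states that $\mathbb E\prod g_i\le\prod(\mathbb Eg_i^2)^{1/2}$ for nonnegative functions of independent variables, when each variable enters at most two of them. With Hoeffding's lemma, it shows that a fixed deviation from the conditional mean has probability exponentially small in $n$.

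In the conditional mean we may replace $b_i$ by $\tau Z$. The result is a sum of independent bounded functions of the $\xi_i$, which also concentrates exponentially. A union bound over a net of $e^{O(p)}$ triples, together with (4), makes the convergence uniform in $y_1,y_2,y_3$.

To finish, cut the ring into short arcs and freeze $w$ and $\varphi$ on each. Truncate $\psi$, and bound the indicator of $\Gamma$ above and below by Lipschitz functions, with thresholds on a finite grid. The errors are uniformly small by (4) with $\rho=1$ and because $Z$ has a bounded density. ∎

From now on we work on the event where these estimates hold, and the argument is deterministic. We omit the errors $o_n(1)$, which can be made smaller than any prescribed positive function of $\Lambda$ and $\alpha$.

Let $V'$ be the successor of $V$, and let $\theta$ be the threshold, that is, the $k$-th largest field. For $\zeta>0$ put $X=\{i:|r_i|\ge\zeta\}$. By (3),
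$$\Gamma(w_V,\theta+\zeta)\setminus X\ \subset\ V'\ \subset\ \Gamma(w_V,\theta-\zeta)\cup X. \tag{8}$$
Suppose that $V$ has density at most $\rho\ge\Lambda^{-3}$ near a cell, and that $\omega:=A\tau\rho^{1/3}/\zeta\le1/2$. Applying (5) to as many as $\lfloor\rho n\rfloor$ points of $X$ shows that $X$ has density at most $\omega\rho$ in that cell. We can also sum this bound over the cells, each with its own $\rho$. Thus, for $\|V\|\le\rho$,
$$\|X\|\le\omega\rho,\qquad\text{and}\qquad |X|\le A\omega k\ \text{ if }|V|\le2k. \tag{9}$$

Let $\Psi(t)=\mathbb P(Z>t)$ and define $z$ by $\Psi(z)=f$, so that $z^2\sim2\ln\Lambda$. The standard tail estimates give
$$\frac{\Psi(z-s/z)}f\to e^s,\qquad \frac{\Psi(z-s/z)}f\le e^{2|s|},\qquad \Psi(cz)=\Lambda^{-c^2+o(1)}. \tag{10}$$
The first holds locally uniformly in $s$, the second for all $s$, and the third for fixed $c>0$. We also have $|\Psi'(z-s/z)|\le2zfe^s$.

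For states spread thinly over the ring, the natural variables are
$$y_V=\frac{z}{\tau}\,w_V,\qquad \lambda=\frac{fz}\tau,\qquad M(y)=\mathbb Ee^{\xi\cdot y}\ge1 .$$
Angular brackets denote the average over the ring.

**Lemma 3.** *Fix $R$. Uniformly in $\alpha$ and in the states with $\|V\|\le Rf$ and $\sup|y_V|\le R$,*
$$\|V'\|\le\big(\sup M(y_V)+o(1)\big)f,\qquad y_{V'}=\lambda\left(\frac{J*\nabla M(y_V)}{\langle M(y_V)\rangle}+o(1)\right). \tag{11}$$
*If in addition $\sup|y_V|\le\delta\le1$, then $|V'\triangle B|\le(A\delta+o(1))k$.*

*Proof.* Take $\zeta=\tau f^{1/6}$, so that $\|X\|=O(f^{7/6})$, and write $\theta=\tau(z+\sigma/z)$. For bounded $\sigma$, (10) and the subgaussian bound give
$$\mathbb E\Big[(1,\xi)\,\Psi\Big(z-\frac{\xi\cdot y-\sigma}z\Big)\Big]=f\Big[e^{-\sigma}\big(M(y),\nabla M(y)\big)+o(1)\Big].$$
A shift of $\theta$ by $\zeta$ changes $\sigma$ by $o(1)$. Hence (8), monotonicity in $\sigma$, and $|V'|=k$ force $e^\sigma=\langle M(y_V)\rangle+o(1)$.

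By the bound on $\Psi'$, the two sets $\Gamma$ in (8) differ by density $O(zf^{7/6})$. By (6), replacing $V'$ with $\Gamma(w_V,\theta)$ therefore changes its overlaps by $o(f)$. Lemma 2 now gives (11).

The same argument applies to $V=\emptyset$, whose successor is $B$. So the density of $V'\triangle B$ is, up to $o(f)$, a local average of $f\,\mathbb E|e^{\xi\cdot y_V-\sigma}-1|$. This proves the last claim. ∎

In particular, $B$ overlaps every pattern at chance level, up to $o(1)$. The next two lemmas describe states that fall into $B$.

**Lemma 4.** *Suppose $\lambda\le\bar\lambda<1$, and fix $R$. There is $\delta_0>0$, independent of $R$, with the following property. For every $\varepsilon>0$ there is $T$ such that, for large $\Lambda$, any state with $\|V\|\le Rf$ and $\sup|y_V|\le\delta_0$ has all its iterates after time $T$ within $\varepsilon k$ of $B$.*

*Proof.* For $|y|\le1$ we have $|\nabla M(y)|\le|y|+A|y|^2$. For small $\delta_0$, (11) gives $\|V'\|\le2f$ and
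$$\sup|y_{V'}|\le\tfrac12(1+\bar\lambda)\sup|y_V|+o(1).$$
The error is uniform over states, so this can be iterated indefinitely. Now apply the last part of Lemma 3. ∎

**Lemma 5.** *Suppose $\tau\ge f\Lambda^c$ for a fixed $c\in(0,1)$, and let $|V|\le2k$. For large $\Lambda$:*

*(i) the threshold satisfies $\theta\ge\tau(z-5/z)$;*

*(ii) if $\|V\|\le\rho\le1$ and $H(\rho)\le c_0\tau z$, where $c_0>0$ depends only on $c,q,J,L$, then within $\log_2\Lambda+A$ steps the state satisfies the hypotheses of Lemma 4.*

*Proof.* (i) Near at least half of the cells, $V$ has density at most $12f$. In these cells $|y_V|=o(1)$ by (6), and for $\zeta=\tau/z$ the set $X$ has density $o(f)$. If $\theta<\tau(z-5/z)$, then (8) and (10) give $V'$ density at least $(e^4-o(1))f$ there. This contradicts $|V'|=k$.

(ii) Choose $\zeta$ so that $\omega=1/6$ in (9). By (6), the signal exceeds $AH(\rho)$ with probability at most $\rho/6$. Hence (8) and (i) give
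$$\|V'\|\le\frac\rho3+\Psi\Big(z-\frac5z-A\rho^{1/3}-\frac{AH(\rho)}\tau\Big). \tag{12}$$
If $\rho\ge f\Lambda^{c/2}$, the last term is at most $\Lambda^{-(1-Ac_0)^2+o(1)}$. This is below $\rho/6$ when $c_0$ is small. If $\rho\le f\Lambda^{c/2}$, the argument of $\Psi$ exceeds $z-6/z$, and the term is at most $e^{12}f$.

Thus the bound $\rho$ can be halved at every step until $\rho\le6e^{12}f$. At that point $\sup|y_V|=o(1)$ by (6). Also $\lambda=o(1)$. ∎

Since $\log_2\Lambda<1.5\ln\Lambda$, a cue is erased whenever it leads, in a bounded number of steps, to a state covered by Lemma 4 or Lemma 5(ii).

## III. Initial conditions

It is enough to prove each assertion along subsequences of $\Lambda$. We therefore assume that the ratios appearing below converge, possibly to infinity. Constants may now also depend on the fixed parameters of the case under study.

### A. The first step from a long cue

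Consider cases (a) and (b), and put $\rho=qL/\ell$. By (3) and (7), $V_1$ agrees with $\Gamma(w_I,\theta)$, formed with $b^0$, up to density $o_n(1)$. We apply Lemma 2 to this set.

Membership does not involve the other patterns, so $w_{V_1}^\perp=0$. The largest activation probability is $\pi=\Psi((\theta-1+q)/\tau)$. It is attained by the neurons of $P$ on an arc of length $\ell-2$. The constraint therefore gives
$$\|V_1\|\le\pi\le\frac{L}{\ell-2},$$
and in particular $\theta>1-q$.

Suppose that $\tau z\to0$. Neurons with nonpositive signal are then active with probability at most $\Psi((1-q)/\tau)\le\Lambda^{-3}$, so $q\pi(\ell+2)\ge qL-\Lambda^{-2}$.

Call a function $\phi$ with values in $[0,1]$ a *plateau* if it equals $1_I$ except within a bounded distance of the ends of $I$. We have shown that, when $\tau z\to0$, the state $V=V_1$ has $Q_1=1-o(1)$ and satisfies
$$\|V\|\le2\rho,\qquad w_V=\xi_+\rho\,\phi\,e_1+O(\rho\Lambda^{-c}) \tag{13}$$
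for some plateau $\phi$ and some $c>0$.

### B. A fixed fraction of the pattern

Let $\lambda\to\lambda_0<\infty$. Then $\alpha/\alpha_c\to(\lambda_0\,g(\gamma))^{-2}$.

If $\lambda_0=0$, then $\|V_1\|=O(f)$ and $w_{V_1}^\perp=0$ give $\sup|y_{V_1}|=O(\lambda)$. The cue is erased by Lemma 4.

If $\lambda_0>0$, then $\tau z\to0$ and (13) applies. Induction with Lemma 3 gives, for each fixed $t\ge1$,
$$\|V_t\|=O(f),\qquad y_{V_t}=y_t\,\phi_t\,e_1+o(1).$$
Here $\phi_{t+1}=J*m'(y_t\phi_t)/m'(y_t)$ is again a plateau, and
$$y_1=\frac{\lambda_0\xi_+}\gamma,\qquad y_{t+1}=\lambda_0F(y_t),\qquad F(y)=\frac{m'(y)}{\gamma m(y)+1-\gamma}. \tag{14}$$

On $[0,\infty)$, the function $F$ is the product of the nonnegative nondecreasing functions $m'/m$ and $m/(\gamma m+1-\gamma)$. Also $F<\xi_+/\gamma$. Hence $y_t$ decreases to the largest fixed point $y_*$ of $\lambda_0F$.

If $\lambda_0g(\gamma)<1$, then $y_*=0$. Moreover $\lambda_0<1$, because $g(\gamma)\ge F'(0)=1$. Lemma 4 applies after a bounded number of steps, and the cue is erased.

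If $\lambda_0g(\gamma)>1$, then $y_*>0$. Since $k^{-1}\sum_{i\in V}\xi_i=\langle y_V\rangle/\lambda$, we obtain
$$Q_t=q+\sqrt{q(1-q)}\;\frac{\gamma y_t}{\lambda_0}+o(1),\qquad y_t\ge y_* .$$
This proves case (a).

### C. Cues of intermediate length

Put $s=\xi_+^2\rho=(1-q)L/\ell$, which is the signal on the plateau. Let $s/(\tau z)\to\kappa<\infty$. Then $\alpha/\alpha_c\to(1-\sqrt u)^2/\kappa^2$, and the hypothesis of Lemma 5 on $\tau$ holds.

If $\tau z$ is bounded away from zero, then $\kappa=0$ and Lemma 5(ii) erases $V_1$. So assume $\tau z\to0$. Below, $c>0$ may decrease from line to line.

Let $V$ have $k$ elements and satisfy (13), and denote the main term of $w_V$ by $w^0$. With $\zeta=\tau\rho^{1/6}$, (9) gives
$$\|X\|\le\rho\Lambda^{-c},\qquad |X|\le k\Lambda^{-c}.$$
Since $\rho=O(\tau z)$, we have $|\xi\cdot(w_V-w^0)|\le\tau\Lambda^{-c}$ except with probability $\Lambda^{-3}$. Up to density $\Lambda^{-3}$, both sets $\Gamma$ in (8) therefore lie between the sets $\Gamma(w^0,\theta\pm\tau\Lambda^{-c})$.

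Suppose first that $\kappa<1-\sqrt u$. The signal of $w^0$ is at most $s$, so Lemma 5(i) gives
$$\|V_2\|\le\rho\Lambda^{-c}+\Lambda^{-(1-\kappa)^2+o(1)}=O(\rho\Lambda^{-c}).$$
As $H(\rho\Lambda^{-c})=o(\tau z)$, Lemma 5(ii) erases the cue.

Suppose now that $\kappa>1-\sqrt u$. Define $\theta_0$ by $\Psi((\theta_0-s)/\tau)=L/\ell$. Then
$$\frac{\theta_0}{\tau z}\to\kappa+\sqrt u>1 .$$
Consider thresholds $\theta=\theta_0+\tau\sigma$ with $z\sigma=o(1)$. Neurons with nonpositive signal are active with probability at most $\Lambda^{-1-c}$. The zones at the ends of $I$ contribute measure $O(1/\ell)$. Hence
$$\nu\big(\Gamma(w^0,\theta)\big)=qL\big[1-(\sqrt u+o(1))z\sigma\big]+O(\Lambda^{-c}).$$
Monotonicity and $|V'|=k$ force the actual threshold to have $\sigma=O(\Lambda^{-c})$.

At these thresholds $|\Psi'|=O(z\rho)$ for every value of the signal of $w^0$. So the sets $\Gamma$ in (8) differ from $\Gamma(w^0,\theta_0)$ by density $O(\rho\Lambda^{-c})$ and by total measure $O(\Lambda^{-c})$. It follows that all but $o(k)$ neurons of $V'$ lie in $P$. By (6) and Lemma 2, $V'$ satisfies (13) with the plateau
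$$\frac\ell L\;J*\Big[1_{\phi>0}\,\Psi\Big(\frac{\theta_0-s\phi}\tau\Big)\Big].$$
Induction over a fixed number of steps proves case (b).

### D. The bump below its critical load

Here $\limsup\tau z<\theta_*$, so $\tau\to0$. With $\zeta=\sqrt\tau$, (9) gives $|X|=o(k)$ whenever $|V|\le2k$.

We follow the two edges of the bump, as in Amari's analysis of neural fields [11]. In our setting the position of an edge depends on the neuron's bits in all the other patterns. Put
$$\beta=(1-q)\big(J(0)-J(L)\big),\qquad \varrho=\frac{q\,\big(J(0)+J(L)\big)}\beta .$$
The assumption on $J(L)$ says exactly that $\varrho<1$.

Let $\mathcal N_\delta$ be the set of states for which some arc $I$ of length $L$ satisfies
$$|V\triangle P_I|\le\frac{3q}\beta\,\delta n,\qquad |w_V^\perp|\le\delta\ \text{ at both ends of }I .$$
The cue belongs to every $\mathcal N_\delta$ by (7). We show that $\mathcal N_\delta$ is invariant, for each small fixed $\delta$ and all large $\Lambda$. This proves part 3 of the theorem.

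Let $V\in\mathcal N_\delta$ with $I=[0,L]$, and put $v=w_V-w_I$. Applying (6) cell by cell gives
$$|v|\le\delta^{0.9},\qquad |v(x)-v(x')|\le\delta^{0.9}|x-x'|,\qquad \int|v|^2\le A\delta^{1.8}.$$
The event $|\xi\cdot v(x)|>\delta^{0.8}$ has probability smaller than any power of $\delta$. Within $[-1,L+1]$ we absorb events of this size into the error terms.

For $|\sigma|\le\delta^{0.8}$ define
$$G_\sigma=\Big\{\eta^1=1,\ \ -\frac{\xi\cdot v(0)-\sigma}\beta<x<L+\frac{\xi\cdot v(L)-\sigma}\beta\Big\}.$$
We claim that
$$\nu\big(\Gamma(w_V,\theta_*+\sigma)\,\triangle\,G_\sigma\big)=O(\delta^{3/2}). \tag{15}$$
There are three regions to check.

* **Outside $[-1,L+1]$.** Here $w_I=0$. Membership in $\Gamma$ requires $\xi\cdot v>c$ or $Z>(1+c)z$, for a fixed $c>0$. The measure of this set is $O(\int|v|^2)+\Lambda\Psi((1+c)z)=O(\delta^{1.8})+o(1)$.

* **Inside, away from the edges or outside $P$.** The function $(1-q)J*1_I$ is unimodal. It equals $\theta_*$ at $0$ and $L$, where its slopes are $\pm\beta$. At distance more than $A\delta^{0.8}$ from the edges, and everywhere when $\eta^1=0$, the signal of $w_I$ differs from $\theta_*$ by at least $3\delta^{0.8}$. A discrepancy then requires $|\xi\cdot v|$ or $\tau|Z|$ to reach $\delta^{0.8}$, which has negligible measure.

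* **Near an edge, with $\eta^1=1$.** Near $0$,
$$\xi\cdot w_V(x)+\tau Z-\theta_*-\sigma=\big[\beta x+\xi\cdot v(0)-\sigma\big]+\big[O(x^2)+\xi\cdot(v(x)-v(0))+\tau Z\big].$$
Here $x^2=O(\delta^{1.6})$ and $|v(x)-v(0)|=O(\delta^{1.7})$. So the second bracket has modulus at most $\delta^{3/2}$, apart from a negligible event. For given $\xi$, a discrepancy confines $x$ to an interval of length $2\delta^{3/2}/\beta$. The other edge is symmetric.

This proves (15).

Let $I_\sigma$ be the arc obtained from the definition of $G_\sigma$ by replacing $\xi\cdot v$ with its mean $\xi_+v^1$ given $\eta^1=1$. Up to negligible terms,
$$\nu(G_\sigma)=q|I_\sigma|,\qquad |I_\sigma|=L-\frac{2\sigma}\beta+O(\delta^{0.9}).$$
By (8), (15) and $|V'|=k$, the actual threshold has $|\sigma|\le\delta^{0.8}/2$. For this $\sigma$, the state $V'$ differs from $\Gamma(w_V,\theta_*+\sigma)$ in $O(\delta^{3/2})n$ neurons, and $|I_\sigma|=L+O(\delta^{3/2})$.

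Let $I'$ be the arc of length $L$ concentric with $I_\sigma$. Since $\mathbb E|\xi\cdot v^\perp|\le|v^\perp|$, Lemma 2 gives
$$\frac{|V'\triangle P_{I'}|}n\le\frac q\beta\big(|v^\perp(0)|+|v^\perp(L)|\big)+O(\delta^{3/2})\le\frac{2q}\beta\,\delta+O(\delta^{3/2}).$$
This is the first condition for $V'\in\mathcal N_\delta$.

Sets of measure $O(\delta^{3/2})$ contribute $O(\delta^{1.4})$ to the overlaps. This follows from (6) in the network and from Hölder's inequality under $\nu$. We may therefore compute $w_{V'}^\perp(x)$ by integrating $J(x-\cdot)\,\xi^\perp$ over $G_\sigma$.

The set $\{\eta^1=1\}\times I_\sigma$ contributes zero. The two edges are displaced from those of $I_\sigma$ by $\xi\cdot v^\perp(0)/\beta$ and $\xi\cdot v^\perp(L)/\beta$. As $\mathbb E[\xi^\perp(\xi\cdot v^\perp)]=v^\perp$ and $J$ is Lipschitz,
$$w_{V'}^\perp(x)=\frac q\beta\Big[J(x)\,v^\perp(0)+J(x-L)\,v^\perp(L)\Big]+O(\delta^{1.4}). \tag{16}$$
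The ends of $I'$ lie within $O(\delta^{0.8})$ of those of $I$. At these points (16) has norm at most $\varrho\delta+O(\delta^{1.4})\le\delta$. Hence $V'\in\mathcal N_\delta$.

The same estimates map $\mathcal N_\delta$ into $\mathcal N_{c_1\delta}$ for a fixed $c_1<1$. The bump therefore also corrects a small fixed multiple of $k$ arbitrary errors in the cue, down to any prescribed accuracy.

### E. The bump above its critical load

Let $\tau z\to\vartheta>\theta_*$. If $\vartheta=\infty$, Lemma 5(ii) applies to the cue itself.

Otherwise $\tau\to0$, and again $|X|=o(k)$ for $\zeta=\sqrt\tau$. By Lemma 5(i), all thresholds are at least $\vartheta-o(1)$. By Lemma 5(ii), it suffices to show that $\|V_t\|$ falls below any given positive constant in a bounded number of steps.

*The case $\vartheta<1-q$.* Suppose that $|V|\le2k$ and $\|V\triangle P_I\|=o(1)$, with $|I|\le L$. By (6), the function $v=w_V-w_I$ has $\sup|v|=o(1)$ and $\int|v|^2=o(1)$. Put
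$$I'=\{x:(1-q)(J*1_I)(x)>\vartheta\}.$$
The function $(1-q)J*1_I$ is unimodal, Lipschitz, and at most $\theta_*$ at the ends of $I$. So $I'$ is an arc, possibly empty, with $|I'|\le(|I|-c)_+$ for some $c>0$ independent of $I$.

If the threshold exceeded $\vartheta$ by a fixed amount, the estimate for the outer region in (15) would give $|V'|/n\le q|I'|+o(1)<qL$. This is impossible, so the threshold tends to $\vartheta$.

Since $J$ is strictly decreasing on $[0,1]$, the function $(1-q)J*1_I$ takes the value $\vartheta\in(0,1-q)$ at no more than two points. Thus (8) and Lemma 2 give $\|V'\triangle P_{I'}\|=o(1)$. After a bounded number of steps the arc is empty.

*The case $\vartheta\ge1-q$.* Now the threshold may lie on the flat top of the signal, and we need another argument. For every indicator function $\chi$ of $\xi$,
$$\big|\mathbb E[\xi\chi]\big|^2\le(1-q)\,\mathbb E\chi. \tag{17}$$
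We prove this with the operator that Friedgut used for intersecting families [12]. Couple two copies $\eta,\eta'$, independently over the coordinates, so that they never share a 1. This is possible because $q<1/2$. Each pair of coordinates has correlation $-q/(1-q)$. If $W_d$ is the Fourier weight of $\chi$ in degree $d$, then
$$0\le\mathbb E[\chi(\eta)\chi(\eta')]=\sum_d\Big(\frac{-q}{1-q}\Big)^dW_d\le\mathbb E\chi-\frac{W_1}{1-q}.$$
As $W_1=|\mathbb E[\xi\chi]|^2$, this is (17).

Take $\chi=1\{\xi\cdot e>0,\ \xi\cdot w\ge\vartheta'\}$, with $|e|=1$ and $\vartheta'>0$. Then $\vartheta'\,\mathbb E\chi\le|w|\,|\mathbb E[\xi\chi]|$, and (17) gives
$$\mathbb E\big[(\xi\cdot e)_+\,1\{\xi\cdot w\ge\vartheta'\}\big]\le\frac{1-q}{\vartheta'}\,|w| .$$
Use this with $\vartheta'=\vartheta-o(1)$ in the upper inclusion of (8). By Lemma 2 and $\tau\to0$,
$$|w_{V'}|\le J*|w_V|+o(1).$$
For fixed $t$ it follows that $\sup|w_{V_t}|\le L\sup J^{*t}+o(1)$. Here $J^{*t}$ is the convolution power on the line, whose supremum tends to zero as $t\to\infty$. Finally, Chebyshev's inequality gives
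$$\|V_{t+1}\|\le\frac{\sup|w_{V_t}|^2}{\vartheta^2}+o(1).$$
This completes the proof of the theorem. ∎

## IV. Discussion

The proof shows why a long cue is harmful. The first update thins it by the factor $L/\ell$, and the signal drops by the same factor. The static field $b_i$ does not drop, because silent neurons carry $S_j=-1$ and continue to contribute to the fields. The most excitable neurons of the ring receive a static field of about $\tau z\sim\sqrt{(\alpha/2)\ln\Lambda}$, and they compete with the pattern for the $k$ active places. They act like the vapor of [6], here at zero temperature. A cue of the size of the bump is never thinned, and it is lost only when this field exceeds the signal $\theta_*$ at its edge.

The effect is already present among macroscopic cues. Since $\mathbb E(\xi^1)^3>0$, we have $g(\gamma)>1$, and the supremum in (2) is attained at some $y>0$. As $m(y)>1$, the function $g$ is strictly decreasing. Thus every increase of the fraction $\gamma$ lowers the critical load.

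The loss of capacity in the localized state was attributed in [1] to the reduced size of the active region. In our regime, where the bump has a fixed size relative to the range of the couplings, its capacity decreases only logarithmically with the fraction $L/\Lambda$ of the ring that it covers.

The result has the following limits.

* For long cues below the critical load, we prove retention only for a fixed number of steps, and we do not determine the final state. The comparison between fragment and whole pattern does not depend on this, because it uses only parts 1 and 3.
* We assume finite range and $C\ll n$, and the constants are asymptotic in $\Lambda$. The theorem is not a numerical prediction for the simulations of [1].
* The ±1 representation, used in [1] and in the constrained model of Amit, Gutfreund and Sompolinsky [13], is essential to the mechanism. With 0/1 neurons [14] the static field is absent, and our formulas do not apply.

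## V. Conclusion

We have obtained sharp critical loads for three scales of cue length in a strongly diluted binary Hebbian ring with sparse patterns and fixed low activity. At intermediate lengths the capacity follows an inverse-square law.

If $J(L)<(1-2q)J(0)$ and the load stays a constant factor inside the interval
$$8\,g(1)^2\Big(\frac{qL}\Lambda\Big)^2\ln\Lambda\ <\ \alpha\ <\ \frac{2\theta_*^2}{\ln\Lambda},$$
then a fragment of length $L$ is retained as a bump for all times. In the same network, the complete pattern leads to the same state as no cue at all, up to a vanishing fraction of the active neurons.
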